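\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\de}{\mathrm{d}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}

\title[Additive errors in the interpolation method]{The cost of an additive error in the metric condition of the interpolation method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The quenched free energy of a Gaussian vector is monotone in its $L^2$ metric. We determine, up to absolute constants, how much this inequality can fail when the metrics are ordered only up to an additive error $\ve$, for vectors with at most $n$ components and diameter at most $D$, in the range $2\le D/\ve\le n$. There are three regimes. At zero temperature the answer is $\ve^{2/3}D^{1/3}(\log n)^{1/2}(\log (D/\ve))^{-1/3}$, and it is attained by Random Energy Models joined by parabolic arcs. For ultrametric models the error is at most of order $\ve\sqrt{\log n\,\log(D/\ve)}$. As $n\to\infty$, this order is attained by GREMs with a large number of levels.
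\end{abstract}

\maketitle

\section{Introduction}

Gaussian interpolation turns inequalities between the parameters of two disordered systems into inequalities between their free energies. Guerra and Toninelli \cite{GT} obtained in this way the thermodynamic limit of the Sherrington--Kirkpatrick model, and their argument was adapted in \cite{CDGG} to the Generalized Random Energy Model (GREM) of \cite{D}.

Boccagna and Gabrielli \cite{BG} put the method in a geometric form. The quenched free energy of a centered Gaussian vector $X$ is a function of the metric $d_X(i,j)=\|X_i-X_j\|_{L^2}$ alone, and this function is increasing. They used this to treat a GREM with infinitely many levels. At zero temperature the monotonicity is the Sudakov--Fernique inequality, and at positive temperature it also appears in \cite{C}.

We ask how far the hypothesis $d_X\le d_Y$ can be relaxed. Suppose that $X$ and $Y$ have $n$ components, that $d_Y\le D$, and that we only know $d_X\le d_Y+\ve$. By how much can the free energy of $X$ exceed that of $Y$? Equivalently, what is the modulus of continuity of the free energy as a function of the metric?

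Changing each component by a Gaussian variable of norm $\ve$ costs at most $\ve\sqrt{2\log n}$, so one might hope for a Lipschitz estimate of this size. The closest result that we know is due to Chatterjee \cite{C}. It involves the largest difference between the \emph{squared} distances, and in our situation it gives an error of order $\min\{\ve D,\sqrt{\ve D\log n}\}$. We show that the Lipschitz estimate is false and that Chatterjee's bound, although sharp under its own hypothesis, is not sharp here at low temperature. For $2\le D/\ve\le n$ the worst error is of order
\[
\min\bigg\{\ve D,\quad \ve\sqrt D\,(\log n)^{1/4},\quad \Big(\frac{\ve^2D}{\log (D/\ve)}\Big)^{1/3}\sqrt{\log n}\bigg\},
\]
and for expected maxima it is of the order of the third term.

The exponent $2/3$ comes from the familiar scaling of a Brownian motion with parabolic drift \cite{Gr}. The logarithm is more delicate. For the lower bound we make the parabola as flat as possible, using the small fluctuations of the ground state of the Random Energy Model (REM). For the upper bound we prove a fact of independent interest: with high probability, the near-maximizers of an arbitrary Gaussian vector form a set of doubling dimension $O(\log n/\log(1/\theta))$ above a given scale, where $\theta$ is the energy tolerance relative to that scale. Near-maximizers are studied from other points of view in \cite{C2}, \cite{DEZ} and \cite{O}.

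Hierarchical models are much more stable. If $d_Y$ is an ultrametric with a bounded number of levels, the Lipschitz estimate holds. If the number of levels is unbounded, as in \cite{BG}, the estimate loses a factor of order $\sqrt{\log(D/\ve)}$. We find the optimal constant in the limit $n\to\infty$ followed by $D/\ve\to\infty$.

\smallskip

The paper is organized as follows.

In Section 2 we recall the interpolation formula, state the main theorem and prove its upper bounds.

In Section 3 we construct the examples that give the lower bounds, and then discuss the GREM.

The Appendix contains an elementary lemma on the Gaussian measure.

\section{The interpolation method with an error}

\subsection{Notation and standard facts}

All Gaussian vectors are centered, and metrics may vanish on distinct points. The letters $c,C$ denote positive absolute constants that may change from line to line. Given positive weights $w_i$, we set
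\[
F_w(X)\coloneqq\E\log\sum_iw_i\ex^{X_i},\qquad M(X)\coloneqq\E\max_iX_i,
\]
and we write $F$ when all the weights equal one. For a function $\varphi$ of two indices let $\langle\varphi\rangle_X\coloneqq\sum_{i,j}\mu_i\mu_j\varphi(i,j)$, where $\mu_i\propto w_i\ex^{X_i}$ is the Gibbs measure.

Take $X,Y$ independent and $Z(t)=\sqrt t\,X+\sqrt{1-t}\,Y$. The interpolation formula \cite{BG,C} reads
\begin{equation}\label{int}
F_w(X)-F_w(Y)=\frac14\int_0^1\de t\;\E\big\langle d_X^2-d_Y^2\big\rangle_{Z(t)}.
\end{equation}
Thus $d_X\le d_Y$ implies $F_w(X)\le F_w(Y)$. In the zero temperature limit (see also \cite{V}) it implies
\begin{equation}\label{SF}
\E\max_i(X_i+h_i)\le\E\max_i(Y_i+h_i)\qquad\text{for every deterministic }h.
\end{equation}
Gaussian integration by parts gives
\begin{equation}\label{ibp}
\tfrac12\,\E\langle d_X^2\rangle_X=\E\sum_i\mu_iX_i\le M(X).
\end{equation}

We also use the following classical facts (see \cite{BLM}, and \cite{C2} for the last one).
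\begin{itemize}
\item[(a)] If $X$ has at most $n$ components, and either all the variances are at most $v^2$ or $d_X\le v$, then $M(X)\le v\sqrt{2\log n}$.
\item[(b)] (Concentration) If all the variances are at most $v^2$, then for $t\ge0$ we have $\Pp(\max_iX_i\ge M(X)+t)\le\ex^{-t^2/2v^2}$.
\item[(c)] (Sudakov) If $m$ indices have mutual distances at least $\rho$, then $M(X)\ge c\rho\sqrt{\log m}$.
\item[(d)] (Dudley) If $\mathcal N(u)$ balls of radius $u$ in the metric $d_X$ cover the index set, then $M(X)\le C\int_0^\infty\de u\,\sqrt{\log\mathcal N(u)}$.
\item[(e)] The maximum of $k\ge2$ independent standard Gaussian variables has variance at most $C/\log k$.
\end{itemize}

\subsection{The size of the error}

Let $\mathcal P(n,D,\ve)$ be the set of pairs $(X,Y)$ of Gaussian vectors, indexed by a common set of at most $n$ points, such that
\begin{equation}\label{hyp}
d_Y(i,j)\le D,\qquad d_X(i,j)\le d_Y(i,j)+\ve\qquad\forall\,i,j.
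\end{equation}
Throughout the paper $L\coloneqq\log n$ and $\ell\coloneqq\log(D/\ve)$, and
\[
A_1\coloneqq\ve D,\qquad A_2\coloneqq\ve D^{1/2}L^{1/4},\qquad A_3\coloneqq\Big(\frac{\ve^2D}{\ell}\Big)^{1/3}L^{1/2}.
\]

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, whenever $2\le D/\ve\le n$,
\begin{gather}
c\min\{A_1,A_2,A_3\}\le\sup_{\mathcal P(n,D,\ve)}\,\sup_w\,\big[F_w(X)-F_w(Y)\big]\le C\min\{A_1,A_2,A_3\},\label{mainF}\\
cA_3\le\sup_{\mathcal P(n,D,\ve)}\big[M(X)-M(Y)\big]\le CA_3.\label{mainM}
\end{gather}
The lower bounds hold already for unit weights and for pairs with $d_Y\le d_X$.
\end{theorem}

We do not determine the order when $n<D/\ve$. That range does not occur in the usual thermodynamic scaling, where $n=2^N$, $D=\beta\sqrt N$ and $\ve=\eta\beta\sqrt N$, with $\eta\le1/2$ fixed and $N$ large. In this scaling the worst error in the free energy per site $F/(\beta N)$ is of order
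\[
\min\Big\{\beta\eta,\ \ \sqrt\beta\,\eta,\ \ \eta^{2/3}\big(\log(1/\eta)\big)^{-1/3}\Big\}.
\]

\begin{remark}
Without the factor $\ell^{-1/3}$ the upper bound in \eqref{mainM} is easy. For $0<s\le1$ we have $(d+\ve)^2\le(1+s)d^2+2\ve^2/s$. Comparing $X$ with the sum of $\sqrt{1+s}\,Y$ and a REM gives an error $C(sD+\ve/\sqrt s)\sqrt L$, and one takes $s=(\ve/D)^{2/3}$. The next subsection explains why this argument always loses a logarithm.
\end{remark}

\subsection{The dimension of the set of near-maximizers}

Fix a Gaussian vector $Y$ and let $B(i,\rho)$ denote the closed balls of $d_Y$. For a set of indices $S$ let $\mathsf w(S)\coloneqq\E\max_{j\in S}Y'_j$, where $Y'$ is an independent copy of $Y$ and the average is over $Y'$ only.

\begin{lemma}\label{dim}
Let $Y$ have at most $n$ components, $n\ge2$, and let $H=Y+h$ with $h$ deterministic. Given $r>0$ and $0<\theta\le1/4$, set
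\[
\mathcal A\coloneqq\Big\{i:\ H_i\ge\max_jH_j-\theta r\sqrt L\Big\},\qquad\Lambda\coloneqq\frac{L}{\log(1/\theta)}.
\]
With probability at least $1-2n^{-2}$ we have
\begin{equation}\label{width}
\mathsf w\big(\mathcal A\cap B(i,\rho)\big)\le12\rho\sqrt\Lambda\qquad\forall\,i\in\mathcal A,\ \ \forall\,\rho\ge r.
\end{equation}
On this event each of the sets $\mathcal A\cap B(i,\rho)$ in \eqref{width} is covered by at most $\ex^{C\Lambda}$ balls of radius $\rho/2$ centered in $\mathcal A$.
\end{lemma}

\begin{proof}
Write $Y_i=(g,u_i)$, where $g$ has the standard Gaussian law $\gamma$ on $\mathbb R^n$, and put $\tau=\theta r\sqrt L$. Then $i\in\mathcal A$ if and only if $g$ belongs to the closed convex set
\[
K_i\coloneqq\{x:\ (x,u_j-u_i)+h_j-h_i\le\tau\ \ \forall\,j\}.
\]
The set $\mathcal G\coloneqq\{x:(x,u_j-u_i)\le3\sqrt L\,|u_j-u_i|\ \forall\,i,j\}$ has measure at least $1-n^{-5/2}$. Let $\mathcal B_i$ be the set of $g\in K_i\cap\mathcal G$ for which \eqref{width} fails at $i$ for some $\rho\ge r$. It suffices to show that $\gamma(\mathcal B_i)\le n^{-9/2}$.

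Fix $g\in\mathcal B_i$ and a corresponding $\rho$. Let $y=(1-s)g+\sqrt{s(1-s)}\,z$, where $z$ has law $\gamma$, and let $x$ be the point of $K_i$ closest to $y$. For $j\in\mathcal A\cap B(i,\rho)$ we have $H_j-H_i\ge-\tau$, and therefore
\begin{align*}
\rho\,\dist(y,K_i)&\ge(y-x,u_j-u_i)\ge(y,u_j-u_i)+h_j-h_i-\tau\\
&\ge\sqrt{s(1-s)}\,(z,u_j-u_i)-2\tau-3s\rho\sqrt L.
\end{align*}
Maximizing over $j$ and averaging over $z$, we get
\[
\frac{\E_z\dist(y,K_i)}{\sqrt s}\ge12\sqrt{(1-s)\Lambda}-\Big(\frac{2\theta}{\sqrt s}+3\sqrt s\Big)\sqrt L.
\]
Suppose that $\theta^{3/2}\le s\le\theta^{1/2}$. Then $s\le1/2$ and the last bracket is at most $5\theta^{1/4}$. Moreover $\theta^{1/4}\sqrt L\le\sqrt\Lambda$, because $\sqrt\theta\log(1/\theta)\le1$. Hence $\E_z\dist(y,K_i)\ge3\sqrt{s\Lambda}$ for all these $s$ and all $g\in\mathcal B_i$. If $\gamma(\mathcal B_i)>0$, Lemma \ref{thin} in the Appendix gives
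\[
\log\frac1{\gamma(\mathcal B_i)}\ge\frac12\int_{\theta^{3/2}}^{\theta^{1/2}}\de s\,\frac{9\Lambda}{s}=\frac92L,
\]
as required. The covering statement follows by applying (c) to a maximal subset of $\mathcal A\cap B(i,\rho)$ with mutual distances larger than $\rho/2$.
\end{proof}

\subsection{The upper bounds}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
By \eqref{hyp} we have $d_X\le3D/2$ and $d_X^2-d_Y^2\le2\ve d_X$. The bound $CA_1$ then follows from \eqref{int}, as in \cite{C}. Next, $\sqrt t\,d_X\le d_{Z(t)}\le3D/2$. By the Cauchy--Schwarz inequality, \eqref{ibp} and (a),
\[
F_w(X)-F_w(Y)\le\frac\ve2\int_0^1\frac{\de t}{\sqrt t}\,\Big(\E\big\langle d^2_{Z(t)}\big\rangle_{Z(t)}\Big)^{1/2}\le\ve\big(3D\sqrt{2L}\big)^{1/2}\le CA_2.
\]

Recall that $\log\sum_iw_i\ex^{x_i}=\E\max_i(x_i+h_i)$ when the $h_i-\log w_i$ are independent standard Gumbel variables minus their mean. Both remaining bounds therefore follow once we prove, for every deterministic $h$,
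\begin{equation}\label{goal}
\E\max(X+h)\le\E\max(Y+h)+CA_3.
\end{equation}
By homogeneity we take $D=1$, so that $1/n\le\ve\le1/2$. We write $d=d_Y$ and $H=Y+h$. Note that $\ve\sqrt L\le\ve^{7/10}\sqrt L\le CA_3$.

\smallskip
\emph{Step 1: reduction to the near-maximizers.}
The square root of a Euclidean metric is Euclidean \cite{S}. Hence there is a Gaussian vector $W$, independent of $Y$, with $d_W^2=2\ve d$. Let $U$ be a further independent vector, with i.i.d.\ Gaussian components of variance $1/2$. The metric of $Y+W+\ve U$ equals $d+\ve$ on distinct points. By \eqref{SF} and (a),
\begin{equation}\label{s1}
\E\max(X+h)\le\E\max(H+W)+\ve\sqrt L.
\end{equation}
Since $M(W)\le2\sqrt{\ve L}$, this proves \eqref{goal} when $\ve$ is bounded below. From now on $\ve$ is smaller than a suitable absolute constant.

We apply Lemma \ref{dim} with $r=\ve^{2/5}$ and $\theta=5\ve^{1/10}$. Then $\Lambda\le20L/\ell$, and the tolerance defining $\mathcal A$ is $\tau=5\sqrt{\ve L}$. Comparing an index outside $\mathcal A$ with a maximizer of $H$, we find
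\begin{equation}\label{s2}
\max(H+W)\le\max_{\mathcal A}(H+W)+\max_{i,j}(W_i-W_j-\tau)_+.
\end{equation}
The last term has mean at most $n^2\sqrt{2\ve}\,\ex^{-\tau^2/4\ve}\le1/n\le\ve$.

In Steps 2 and 3 we fix a realization of $Y$ for which \eqref{width} holds, and we put $R=(\ve\ell)^{1/3}\ge r$. This choice gives
\begin{equation}\label{R}
\sqrt{\ve RL/\ell}=\ve\sqrt L/R=A_3.
\end{equation}

\smallskip
\emph{Step 2: distances below $R$.}
Let $p\in\mathcal A$. Iterating Lemma \ref{dim}, for $r\le u\le R$ we can cover $\mathcal A\cap B(p,R)$ by $\exp(C\Lambda\log(2R/u))$ balls of $d$-radius $u$. For $u<r$ we use $n$ balls. A ball of $d$-radius $u$ has $d_W$-radius $\sqrt{2\ve u}$, so (d) yields
\begin{equation}\label{s3}
\E_W\max_{\mathcal A\cap B(p,R)}W\le C\sqrt{\ve rL}+C\sqrt{\ve\Lambda}\int_0^R\de u\,\sqrt{\frac{\log(2R/u)}{u}}\le CA_3.
\end{equation}

\smallskip
\emph{Step 3: distances above $R$.}
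We partition $\mathcal A$ into sets $S_1,S_2,\dots$ recursively. Let $p_a$ maximize $H$ among the points of $\mathcal A$ not yet assigned, and let $S_a$ consist of those unassigned points that lie in $B(p_a,R)$. Then $H_{p_1}\ge H_{p_2}\ge\cdots$, and the points $p_a$ have mutual distances larger than $R$. Set
\[
\xi_a\coloneqq\max_{j\in S_a}(W_j-W_{p_a})-\E_W\max_{j\in S_a}W_j,\qquad v\coloneqq\sqrt{2\ve R}.
\]
By (b), \eqref{R} and $\ell\le L$,
\[
\E_W\max_a\big(\xi_a-2v\sqrt{\log a}\big)_+\le\sum_{a\ge1}a^{-2}\int_0^\infty\de t\,\ex^{-t^2/2v^2}\le Cv\le CA_3.
\]
Combining this with \eqref{s3}, we obtain
\[
\E_W\max_{\mathcal A}(H+W)\le CA_3+\frac12\,\E_W\max_a\big(H_{p_a}+2W_{p_a}\big)+\frac12\max_a\big(H_{p_a}+4v\sqrt{\log a}\big).
\]
Let $\eta=C_1\ve/R$, with $C_1$ a large absolute constant. We claim that each of the two quantities multiplied by $1/2$ is at most $\E_{Y'}\max(H+\sqrt\eta\,Y')$. For the first one this follows from \eqref{SF}, since $d_{2W}^2=8\ve d\le\eta d^2$ on the points $p_a$. For the second one, (c) gives
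\[
\E_{Y'}\max_{b\le a}\big(H_{p_b}+\sqrt\eta\,Y'_{p_b}\big)\ge H_{p_a}+c\sqrt\eta\,R\sqrt{\log a}\ge H_{p_a}+4v\sqrt{\log a}.
\]
We have shown that
\begin{equation}\label{s4}
\E_W\max_{\mathcal A}(H+W)\le\E_{Y'}\max(H+\sqrt\eta\,Y')+CA_3.
\end{equation}

\smallskip
\emph{Step 4: conclusion.}
When \eqref{width} fails, \eqref{s4} still holds with $2\sqrt{\ve L}$ in place of $CA_3$, because $\E_{Y'}\max(H+\sqrt\eta\,Y')\ge\max H$. This event has probability at most $2\ve^2$. Finally, $Y+\sqrt\eta\,Y'$ has the law of $\sqrt{1+\eta}\,Y$, so by (a) and \eqref{R}
\[
\E\max(H+\sqrt\eta\,Y')\le\E\max H+\frac\eta2M(Y)\le\E\max H+CA_3.
\]
Together with \eqref{s1}, \eqref{s2} and \eqref{s4}, this proves \eqref{goal}.
\end{proof}

\section{Examples}

The examples for Theorem \ref{main} consist of independent blocks. Let $(X,Y)\in\mathcal P(n_0,D_0,\ve_0)$ with $d_Y\le d_X$. Take $N$ independent copies of the pair, and consider $X^{(1)}_{i_1}+\dots+X^{(N)}_{i_N}$ and the analogous sum for $Y$, both indexed by $(i_1,\dots,i_N)$. Squared distances add. The two metrics thus remain ordered, and by the triangle inequality in $\mathbb R^N$ the new pair belongs to
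\begin{equation}\label{prod}
\mathcal P\big(n_0^N,\sqrt N D_0,\sqrt N\ve_0\big).
\end{equation}
Both free energies are multiplied by $N$.

\subsection{Independent spins}

For $\sigma=\pm1$ let $Y_\sigma=\frac12D_0\sigma g$ and $X_\sigma=\frac12(D_0+\ve_0)\sigma g$, where $g$ is a standard Gaussian variable. Since
\[
\frac{\de}{\de a}\E\log\cosh(ag)=\E[g\tanh(ag)]\ge c\min\{a,1\},
\]
we have $F(X)-F(Y)\ge c\ve_0\min\{D_0,1\}$. Take $N=\lfloor\log_2n\rfloor$ blocks, with $D_0=D/\sqrt N$ and $\ve_0=\ve/\sqrt N$. This gives a pair in $\mathcal P(n,D,\ve)$ with
\begin{equation}\label{spins}
F(X)-F(Y)\ge c\,\ve\min\{D,\sqrt L\}.
\end{equation}
At low temperature this example only reaches the Lipschitz order $\ve\sqrt L$.

\subsection{Two Random Energy Models joined by arcs}

Fix integers $k\ge2$, $m\ge1$ and real numbers $\beta,\ve_0>0$. Put
\[
\lambda\coloneqq\sqrt{\log k},\qquad\delta\coloneqq\sqrt{\ve_0\beta/m},\qquad t_j\coloneqq\frac14+\frac j{2m},\quad j=0,\dots,m.
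\]
A configuration is a quadruple $(a,b,j,\sigma)$ with $a,b\in\{1,\dots,k\}$, $j\in\{0,\dots,m\}$ and $\sigma=\pm1$. Given independent standard Gaussian variables $g_a,g'_b,g_0,z$, define
\begin{equation}\label{arcs}
\begin{aligned}
Y_{a,b,j,\sigma}&\coloneqq\beta\Big[(1-t_j)g_a+t_jg'_b+\frac{t_j(1-t_j)}{\lambda}\,\sigma g_0\Big],\\
X_{a,b,j,\sigma}&\coloneqq Y_{a,b,j,\sigma}+\frac\delta2(-1)^jz.
\end{aligned}
\end{equation}
Thus each state of one REM is joined to each state of the other by two slightly curved arcs, and $X$ turns every arc into a zigzag. The two ground state energies differ by only $O(1/\lambda)$. A curvature of order $1/\lambda$ is therefore enough to bring the maximum to the interior of an arc, where neighboring points compete.

The squared diameter of $d_Y$ is at most $\beta^2(9/8+9/8+1/(4\lambda^2))\le4\beta^2$. If $j$ and $j'$ have the same parity, then $d_X=d_Y$. Otherwise $d_Y\ge\beta|t_j-t_{j'}|\ge\beta/(2m)$, so that $d_X^2=d_Y^2+\delta^2\le d_Y^2+2\ve_0d_Y$. Hence $d_Y\le d_X$ and
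\begin{equation}\label{class}
(X,Y)\in\mathcal P\big(2k^2(m+1),2\beta,\ve_0\big).
\end{equation}

\begin{lemma}\label{block}
Suppose that $\beta\ge100\lambda$ and $\beta/(\lambda m^2)\le\max\{1,\delta\}$. Then the vectors \eqref{arcs} satisfy $F(X)-F(Y)\ge c\min\{\delta^2,\delta\}$.
\end{lemma}

\begin{proof}
Let $p$ be the probability that $j$ is even under the Gibbs measure of $Y$. Since $z$ is symmetric and independent of $Y$,
\begin{equation}\label{gain}
\begin{aligned}
F(X)-F(Y)&=\E\log\big(p\ex^{\delta z/2}+(1-p)\ex^{-\delta z/2}\big)\\
&=\frac12\,\E\log\Big(1+4p(1-p)\sinh^2\frac{\delta z}2\Big).
\end{aligned}
\end{equation}
The last integrand is nonnegative, so it is enough to bound it from below on an event of probability at least $c$.

Let $G=\max_ag_a$ and $G'=\max_bg'_b$, attained at $a^*$ and $b^*$. By (e) there is an absolute constant $Q\ge1$ such that $\Pp(|G-G'|\le Q/\lambda)\ge3/4$. Let $\nu_a\propto\ex^{\beta g_a/4}$ and $\nu'_b\propto\ex^{\beta g'_b/4}$ be probability vectors. By \eqref{ibp} and (a),
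\[
\E[1-\nu_{a^*}]\le\E\Big[1-\sum_a\nu_a^2\Big]\le\frac{4\sqrt2\,\lambda}{\beta}\le\frac1{16}.
\]
Thus $\Pp(\nu_{a^*}<1/2)\le1/8$, and likewise for $\nu'$. It follows that
\[
\mathcal E\coloneqq\big\{|G-G'|\le Q/\lambda,\ \ \nu_{a^*}\ge1/2,\ \ \nu'_{b^*}\ge1/2,\ \ 2Q\le|g_0|\le3Q\big\}
\]
has probability at least $\frac12\Pp(2Q\le|g_0|\le3Q)$. We work on $\mathcal E$.

For fixed $j$ the sum of $\ex^{Y}$ over $(a,b,\sigma)$ factorizes. Since $t_j$ and $1-t_j$ are at least $1/4$, the configuration $(a^*,b^*,j,\operatorname{sign}g_0)$ carries at least one eighth of this sum. Its weight is $q_j=\ex^{\beta\psi(t_j)}$, where
\[
\psi(t)=(1-t)G+tG'+\frac{|g_0|}\lambda t(1-t)=\psi(t^*)-\frac{|g_0|}\lambda(t-t^*)^2
\]
and $t^*=\frac12+\lambda(G'-G)/(2|g_0|)\in[\frac14,\frac34]$.

Put $\Delta=Q\max\{1,\delta\}$, so that $\Delta\ge3Q\beta/(4\lambda m^2)$ by hypothesis. Two consecutive points $t_j$ enclose $t^*$, and each of them has weight at least $\ex^{-\Delta}\max_jq_j$. On the other hand, every level set $\{j:q_j>u\}$ is an interval. Integrating over $u$, we get $|\sum_j(-1)^jq_j|\le\max_jq_j$. These two facts imply that each parity carries a fraction at least $\ex^{-\Delta}/3$ of $\sum_jq_j$. Therefore
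\[
\min\{p,1-p\}\ge\ex^{-\Delta}/24,\qquad4p(1-p)\ge\ex^{-\Delta}/12.
\]

Now restrict \eqref{gain} to $\mathcal E\cap\{z\ge Q+6\}$. If $\delta\le1$, the logarithm is at least $\log(1+\ex^{-Q}\delta^2/12)\ge c\delta^2$. If $\delta\ge1$, then $\sinh^2(\delta z/2)\ge\ex^{\delta z}/5$, and the logarithm is at least $\log(\ex^{6\delta}/60)\ge\delta$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
Let $Q_1$ be a large absolute constant. If $D\le Q_1\sqrt L$, then the right hand side of \eqref{spins} is at least $cA_1$. If $D/\ve\le Q_1$, then $A_3\le C\ve\sqrt L$, and it is at least $c\min\{A_1,A_3\}$.

In the remaining case we use $N$ blocks of the form \eqref{arcs}, with
\[
N=\lfloor L/\ell\rfloor,\qquad k=\lfloor\ex^{\ell/4}\rfloor,\qquad\beta=\frac{D}{2\sqrt N},\qquad\ve_0=\frac{\ve}{\sqrt N}.
\]
Since $\ell\le L$ we have $N\ge L/(2\ell)$, and since $Q_1$ is large we have $\ell/8\le\lambda^2\le\ell/4$. Consequently
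\[
100\le D/\sqrt L\le\beta/\lambda\le2D/\sqrt L.
\]
Define
\[
m_1\coloneqq\Big(\frac\beta\lambda\Big)^{1/2},\qquad m_2\coloneqq\Big(\frac{\beta}{\lambda^2\ve_0}\Big)^{1/3}=\Big(\frac{\ex^\ell}{2\lambda^2}\Big)^{1/3},\qquad m\coloneqq\big\lceil\min\{m_1,m_2\}\big\rceil.
\]
The inequality $m\ge m_1$ is equivalent to $\beta/(\lambda m^2)\le1$, and $m\ge m_2$ is equivalent to $\beta/(\lambda m^2)\le\delta$. So Lemma \ref{block} applies.

Since $m_1,m_2\ge1$, we have $m\le2\min\{m_1,m_2\}$. In particular $2k^2(m+1)\le6\ex^{5\ell/6}\le\ex^\ell$. By \eqref{prod} and \eqref{class}, the system of $N$ blocks belongs to $\mathcal P(n,D,\ve)$. Its free energies differ by at least $cN\min\{\delta^2,\delta\}$, where $\delta^2=\ve D/(2Nm)$. The lower bound in \eqref{mainF} follows from
\[
N\delta^2\ge\frac{\ve D}{4m_1}\ge cA_2,\qquad
N\delta\ge\Big(\frac{N\ve D}{4m_2}\Big)^{1/2}\ge c\bigg(\frac L\ell\,\ve D\Big(\frac{\ve\ell}{D}\Big)^{1/3}\bigg)^{1/2}=cA_3.
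\]

Finally, call $\Omega$ the supremum in \eqref{mainM}, restricted to pairs with $d_Y\le d_X$. We apply the bound just proved to $(sD,s\ve)$ and use $M\le F\le M+L$. This gives
\[
s\Omega+L\ge c\min\{s^2A_1,s^{3/2}A_2,sA_3\}.
\]
Dividing by $s$ and letting $s\to\infty$, we obtain $\Omega\ge cA_3$.
\end{proof}

\subsection{The Generalized Random Energy Model}

The previous example relies on long chains of nearby points, which do not exist in an ultrametric space. The error is then almost linear in $\ve$.

\begin{theorem}\label{ultra}
Let $D/\ve\ge2$. If $(X,Y)\in\mathcal P(n,D,\ve)$ and $d_Y$ is an ultrametric taking at most $J$ nonzero values, then for all weights
\begin{equation}\label{uup}
F_w(X)-F_w(Y)\le\ve\sqrt L\,\min\Big\{\sqrt{J+1},\ \sqrt{(\ell+4)/2}\Big\},
\end{equation}
and the same bound holds for $M(X)-M(Y)$. Conversely, let $\Omega_n$ be the supremum of $M(X)-M(Y)$ over the pairs in $\mathcal P(n,D,\ve)$ that are GREMs on a common tree, with any number of levels. Then, for fixed $D$ and $\ve$,
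\begin{equation}\label{ulow}
\liminf_{n\to\infty}\frac{\Omega_n}{\sqrt{\log n}}\ge\ve\sqrt{\frac\ell2}\,\Big(1-\frac1{2\ell}\Big).
\end{equation}
\end{theorem}

\begin{proof}
For $u>0$ let $[i]_u$ be the class of $i$ under the equivalence relation $d_Y(i,j)<u$. Attach an independent Brownian motion $\omega^S$ to each set of indices $S$. For a bounded measurable $\varphi\ge0$ put
\[
V_i(\varphi)\coloneqq\sum_S\int_0^D\mathbf 1_{\{[i]_u=S\}}\sqrt{\varphi(u)}\;\de\omega^S_u,\qquad\text{so that}\qquad d^2_{V(\varphi)}=2\int_0^{d_Y}\de u\,\varphi(u).
\]
Suppose that $V(\varphi)$ has metric $d_Y$, and let $U$ be an independent vector as in \eqref{s1}. Then $V(\varphi+\ve)+\ve U$ has metric $d_Y+\ve$ on distinct points. By monotonicity in the metric, $F_w(X)-F_w(Y)$ and $M(X)-M(Y)$ are both at most $M\big(V(\varphi+\ve)+\ve U-V(\varphi)\big)$. The components of this vector have variance
\[
\frac{\ve^2}2+\int_0^D\de u\,\big(\sqrt{\varphi+\ve}-\sqrt\varphi\big)^2\le\frac{\ve^2}2+\ve^2\int_0^D\frac{\de u}{4\varphi(u)+\ve}.
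\]
For $\varphi(u)=u$ this is at most $\ve^2(\ell+4)/4$. Alternatively, reduce $D$ to the diameter of $d_Y$, and let $\varphi$ equal the midpoint on each interval between consecutive values of $d_Y$. There are at most $J$ intervals, and each contributes at most $1/2$ to the last integral. The variance is then at most $\ve^2(J+1)/2$. Now \eqref{uup} follows from (a).

For the converse, consider a GREM $Y$ on a tree with $J$ levels and $b$ children per node, whose edges at level $j$ have variance $a_j$, with $a_1\ge\dots\ge a_J$. It is classical (see \cite{BK}) that
\begin{equation}\label{grem}
\lim_{b\to\infty}\frac{M(Y)}{\sqrt{2\log b}}=\sum_{j=1}^J\sqrt{a_j}.
\end{equation}
Indeed, the lower bound follows by choosing the best edge at each level. For the upper bound, write the energy of a path as $\sum_j(\sqrt{a_j}-\sqrt{a_{j+1}})(e_1+\dots+e_j)$, where the $e_i$ are the normalized edge variables and $a_{J+1}=0$, and apply (a) to each partial sum.

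Let $b=\lfloor n^{1/J}\rfloor$, $q=\ex^{-\ell/J}$ and $r_j=Dq^{j-1}$, so that $r_{J+1}=\ve$. We give $Y$ and $X$ the variances
\[
a_j=\tfrac12(r_j^2-r_{j+1}^2),\qquad a'_j=a_j+\ve(r_j-r_{j+1}),
\]
respectively. Both sequences are decreasing. For two paths that first differ at level $j$ we have $d_Y^2=r_j^2-\ve^2$ and $d_X^2-d_Y^2=2\ve(r_j-\ve)\le2\ve d_Y$. Hence $(X,Y)\in\mathcal P(n,D,\ve)$. Moreover
\[
\sqrt{a'_j}-\sqrt{a_j}\ge\frac{\ve\sqrt{r_j-r_{j+1}}}{2\sqrt{r_j+\ve}}\ge\frac\ve2\sqrt{1-q}\,\Big(1-\frac\ve{2r_j}\Big),
\qquad\sum_{j=1}^J\frac\ve{r_j}\le\frac q{1-q}\le\frac J\ell.
\]
By \eqref{grem}, the left hand side of \eqref{ulow} is at least $\ve\sqrt{J(1-q)/2}\,(1-1/(2\ell))$. We conclude by letting $J\to\infty$, since $J(1-q)\to\ell$.
\end{proof}

\appendix
\section{A lemma on the Gaussian measure}

The following lemma says that a subset of a convex set has small measure if noise of many different sizes pushes its points far from the convex set. Its proof is the standard computation behind F\"ollmer's representation of the entropy (see \cite{Le}).

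\begin{lemma}\label{thin}
Let $K\subset\mathbb R^n$ be closed and convex, and let $\mathcal B\subset K$ be a Borel set with $\gamma(\mathcal B)>0$. If $g,z$ are independent with law $\gamma$, then
\[
\log\frac1{\gamma(\mathcal B)}\ge\frac12\int_0^1\frac{\de s}{s^2}\;\E\Big[\dist\big((1-s)g+\sqrt{s(1-s)}\,z,K\big)^2\,\Big|\,g\in\mathcal B\Big].
\]
\end{lemma}

\begin{proof}
Let $\omega$ be a standard Brownian motion in $\mathbb R^n$. For $t<1$ put $p_t(x)=\Pp(\omega_1\in\mathcal B\mid\omega_t=x)$. Differentiating the heat kernel gives
\[
(1-t)\nabla\log p_t(x)=\E[\omega_1\mid\omega_t=x,\ \omega_1\in\mathcal B]-x.
\]
The conditional expectation belongs to $K$, so $|\nabla\log p_t(x)|\ge\dist(x,K)/(1-t)$.

The process $p_t(\omega_t)$ is a martingale with values in $(0,1]$, started at $\gamma(\mathcal B)$. We apply It\^o's formula with the function $x\log x$, which is bounded and nonpositive on $(0,1]$. For $T<1$ we obtain
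\begin{align*}
\gamma(\mathcal B)\log\frac1{\gamma(\mathcal B)}&\ge\frac12\int_0^T\de t\;\E\big[p_t(\omega_t)\,|\nabla\log p_t(\omega_t)|^2\big]\\
&\ge\frac12\int_0^T\frac{\de t}{(1-t)^2}\;\E\big[\mathbf 1_{\{\omega_1\in\mathcal B\}}\dist(\omega_t,K)^2\big].
\end{align*}
Given $\omega_1=g$, the vector $\omega_{1-s}$ has the law of $(1-s)g+\sqrt{s(1-s)}\,z$. It remains to let $T\to1$ and divide by $\gamma(\mathcal B)$.
\end{proof}

\end{document}
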